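# DP-IBC: Complex Noise Debiases the Whole Private Training Run (When the Run Is Analytic and Stable)

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) optimizers add zero-mean noise to gradients, and nonlinear operations downstream turn this noise into bias. Existing corrections treat one operation at one step, such as Adam's second moment. We propose DP-IBC, which trains in complex arithmetic with equal amounts of real and imaginary noise, under the privacy accounting of DP-SGD. Suppose that training is analytic, stable and unclipped near the non-private run, and that the noise is below an explicit level. Then, after a change on an event of small probability, every analytic prediction is exactly unbiased for its non-private value.

For $T$ steps of gradient descent with $d$ parameters, bounded derivatives and bounded total step size, on $n$ examples under $\rho$-zCDP, the prediction error is $O(1/(n\sqrt\rho))$ once $n\sqrt\rho\gtrsim\sqrt{d+\log T}$. For $\rho\le1$, we show that in the worst case every private mechanism needs $n\sqrt\rho\gtrsim\sqrt d$ to reach this error, and that real-valued models need $n\sqrt\rho\gtrsim d$. We also find the optimal rate under finite smoothness, when $\log T\lesssim d$. Under explicit bounds on the non-private run, the guarantee extends to Adam and to wide tanh networks.

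## 1 Introduction

Private deep learning clips per-example gradients, adds Gaussian noise, and hands the result to a standard optimizer (Abadi et al. 2016). Although the noise has mean zero, it changes what the optimizer does on average. Tang, Shpilevskiy, and Lécuyer (2024) showed that it inflates the second moment estimate of Adam (Kingma and Ba 2015) by a known constant $\Phi$. Their DP-AdamBC subtracts $\Phi$, and they justify the resulting update under a stationarity assumption.

The aim of that correction is to recover the behavior of non-private training. But Adam's square is only one of the nonlinearities that the noise passes through. Adam's square root, the activations and the loss each add a bias, and each bias moves all later gradients. We therefore ask whether the *entire run* can be debiased, and how much accuracy this buys.

Our starting point is that, for a real Gaussian $\xi$ with variance $\Phi$,
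$$\mathbb E\big[(\tilde g+i\xi)^2\mid\tilde g\big]=\tilde g^2-\Phi .$$
So the correction in DP-AdamBC is the average effect of imaginary noise on one square. If we keep the imaginary noise and let it flow through training, it cancels the real noise in every analytic operation at once.

Let $\alpha=1/(n\sqrt\rho)$, the error of privately releasing a single bounded average. Our contributions are:

1. We introduce DP-IBC (Imaginary Bias Correction). For analytic, stable and locally unclipped runs with small enough noise, its output is close in total variation to a random model that is exactly unbiased for all analytic predictions. The imaginary part of a prediction estimates its error. No stationarity or convexity is needed (§4).
2. For gradient descent with bounded derivatives and bounded total step size, we obtain error $O(\alpha)$ on analytic problems when $\alpha\sqrt{d+\log T}$ is below a constant. For $\rho\le1$ and $\log T\lesssim d$ this threshold is optimal, and with $s\ge2$ bounded derivatives the optimal error below it is $\alpha+(\alpha\sqrt d)^s$ (§5.1).
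3. For $\rho\le1$, every real-valued private model has worst-case error $\Omega(\min\{1,\alpha^2d\})$ (§3.2). Complex noise thus lowers the sample size needed for error $O(\alpha)$ from $d/\sqrt\rho$ to $\sqrt{d/\rho}$.
4. We verify our conditions for Adam with long averaging windows, allowing noise that dominates its second moment. We also verify them for tanh networks of width up to nearly $n^2\rho$, assuming bounded weights and backpropagated signals in the non-private run (§5.2).

Earlier work is discussed in §5.3, and proofs are in the Appendices.

## 2 Private Optimizers and Their Non-private Reference

We have examples $x_1,\dots,x_n$ and a loss $\ell(\theta;x)$ with $\theta\in\mathbb R^d$. Let $\bar g_t(\theta)$ be the sum of the gradients in batch $t$, divided by the batch size $B$. An optimizer keeps a state $S_t$ that contains $\theta_t$, and updates it from a gradient $g$ as $S_t=U_t(S_{t-1},g)$. The *reference run* $S_t^*$ uses exact gradients, with the same initialization and batches as the private run. Accuracy statements are conditional on these batches.

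A *statistic* is a function $h$ of the trained model, such as its prediction on a test input. A mechanism publishes one private output. From it we must estimate $h(\theta_T^*)$, for an $h$ that the mechanism does not know and that does not depend on its noise.

A mechanism is $\rho$-zCDP if replacing one example changes its output law by at most $a\rho$ in Rényi divergence of order $a$, for all $a>1$. We use three facts from Bun and Steinke (2016):

- Gaussian noise of variance $\Phi$ on a query of sensitivity $\Delta$ gives $\rho=\Delta^2/(2\Phi)$.
- The values of $\rho$ add under adaptive composition.
- Replacing $j$ examples changes the law by at most $aj^2\rho$ at order $a$, and by at most $j^2\rho$ in KL divergence.

Norms $\|\cdot\|$ are Euclidean norms or the induced operator norms. We write $z\sim\mathcal{CN}(\Phi)$ if the real and imaginary parts of $z$ are independent $\mathcal N(0,\Phi I)$.

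Our sharp rates concern full-batch gradient descent (GD), with step size $\eta$ and horizon $\tau=\eta T\ge1$, on two classes of problems.

- **Analytic class.** On the complex unit ball around each $\theta_t^*$, the per-example gradients are holomorphic, with $\|\nabla\ell\|\le1$ and $\|\nabla^2\ell\|\le1$. On the ball around $\theta_T^*$, $h$ is holomorphic with $\|Dh\|\le1$. These functions are real at real points.
- **$C^s$ class**, for an integer $s\ge2$. On $\mathbb R^d$, $\|D^j\nabla\ell\|\le1$ for $0\le j\le s$, and $\|D^jh\|\le1$ for $1\le j\le s$.

Our lower bounds use the *linear instance*: $\ell(\theta;x)=-\langle\theta,x\rangle/\tau$, $\|x\|\le1$ and $\theta_0=0$. This loss belongs to both classes, and $\theta^*_T$ is the mean of the data.

## 3 Predictions under Differential Privacy

### 3.1 In high dimension, the error can be mostly bias

Suppose that a private model equals $\theta^*+\xi$ with $\xi\sim\mathcal N(0,\nu^2I)$. Let $h$ be quadratic, with gradient and Hessian of norm at most $1$ at $\theta^*$. The standard deviation of $h(\theta^*+\xi)$ is at most $\nu+\nu^2\sqrt d$. Its bias is $\frac12\nu^2\operatorname{tr}\nabla^2h$, which can be as large as $\frac12\nu^2d$.

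In the range $\sqrt d\ll1/\nu\ll d$, the bias can thus exceed all of the variability. The same effect occurs inside the training loop, since gradients are evaluated at noisy parameters.

### 3.2 No real-valued model avoids this error

Changing the optimizer does not help, as long as the output is an ordinary model.

**Proposition 1 (Real models).** *Let $\rho\le1$ and $\alpha\le1$. Consider any $\rho$-zCDP mechanism that releases $\tilde\theta\in\mathbb R^d$ and answers $h(\tilde\theta)$. There are a dataset for the linear instance, and an $h$ of degree at most two in the analytic class, for which the error is at least $c\min\{1,\alpha^2d\}$ with probability at least $1/8$. Here $c>0$ is absolute. The same holds if the answer is the average of $h$ over a released ensemble of real models.*

This covers DP-SGD, DP-Adam and DP-AdamBC whenever they are calibrated to $\rho$-zCDP. The proof is in Appendix C.

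## 4 DP Training with Imaginary Bias Correction (DP-IBC)

Algorithm 1 evaluates the usual formulas at complex arguments, with no conjugation. For instance, Adam accumulates $\tilde g^2$ and not $|\tilde g|^2$. Only clipping uses the modulus.

> **Algorithm 1: DP-IBC**
>
> **Input:** data, optimizer $U_t$, real initial state $S_0$, clipping norm $C$, batch size $B$, noise variance $\Phi=(\sigma C/B)^2$.
>
> For $t=1,\dots,T$:
> 1. Draw a batch, and compute $g_j=\nabla\ell(\theta_{t-1};x_j)\in\mathbb C^d$ for each of its examples.
> 2. Set $\tilde g_t=\frac1B\sum_j g_j/\max(1,\|g_j\|/C)+z_t$, with $z_t\sim\mathcal{CN}(\Phi)$.
> 3. Set $S_t=U_t(S_{t-1},\tilde g_t)$.
>
> **Output:** $S_T$. A statistic $h$ is answered by $\operatorname{Re}h(S_T)$.

If a formula is undefined at its argument, we replace its value by zero.

**Privacy analysis.** Privacy needs no analyticity or stability.

**Proposition 2 (Privacy of DP-IBC).** *Every dimension-independent privacy guarantee for the sequence of noisy gradients of DP-SGD also holds for DP-IBC, with the same sampling, $C$, $\sigma$ and $T$. With full batches and $\Phi=2TC^2\alpha^2$, DP-IBC is $\rho$-zCDP.*

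*Proof.* Identify $\mathbb C^d$ with $\mathbb R^{2d}$. Step 2 is then the usual clipped Gaussian mechanism, and Step 3 is post-processing. With full batches the sensitivity is $2C/n$, so each step costs $\rho/T$. ∎

**The region where training is analytic.** Write a run without clipping as $S_t=F_t(S_{t-1},z_t)$, so that $S_t^*=F_t(S_{t-1}^*,0)$. A stage $F_t$ is allowed to ignore its noise.

We describe a neighborhood of the reference run through quantities that must stay close to their reference values, such as pre-activations or Adam's moments. For each $t$, take an open set $\Omega_t\ni S_t^*$ of complex states. Take $M$ holomorphic vector-valued maps $N_{t,a}$ on $\Omega_t$, called *monitors*, with seminorms $|\cdot|_{t,a}$ on their values. Define the *tube* $\mathcal T_t$ by
$$\operatorname{dist}_t(S)=\max_a|N_{t,a}(S)-N_{t,a}(S_t^*)|_{t,a},\qquad \mathcal T_t=\{S\in\Omega_t:\operatorname{dist}_t(S)\le1\}.$$
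A ball of radius $r$ corresponds to the identity monitor with the norm $\|\cdot\|/r$. Fix $\delta\in(0,1/2]$, and let $R=\sqrt{2\Phi\log(2dT/\delta)}$.

**Assumption 1 (Analytic, stable run).** For all $t$:

- (a) $\mathcal T_t$ is closed in the whole state space, and $\|DN_{t,a}\|\le1$ on $\mathcal T_t$.
- (b) $F_t$ is holomorphic on $\Omega_{t-1}\times\mathbb C^d$, and no gradient is clipped at states in $\mathcal T_{t-1}$.
- (c) $\|D_zF_t(S,z)\|\le b$ whenever $S\in\mathcal T_{t-1}$ and $\|z\|_\infty\le R$.
- (d) $\|D_SF_t(S_{t-1},0)\cdots D_SF_{k+1}(S_k,0)\|\le\Lambda$ for all $k\le t$ and all $S_j\in\mathcal T_j$. The empty product is the identity.

Condition (d) involves only the noise-free optimizer. With $Z\sim\mathcal{CN}(1)$ and $\iota_{t,a}=\sup_{\|y\|\le1}|y|_{t,a}$, define the *noise scale* and the *Gaussian width*
$$\nu=\Lambda b\sqrt{T\Phi},\qquad w=\max_{t,a}\Big(\mathbb E|Z|_{t,a}+\iota_{t,a}\sqrt{2\log(MT/\delta)}\Big).$$

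**Unbiasedness of DP-IBC.** Our main result applies when Gaussian noise of scale $\nu$ fits inside the tube.

**Theorem 1.** *Suppose that Assumption 1 holds and that $0<\nu w\le1$. The private run can be coupled with a random state $S^\circ\in\mathcal T_T$ so that, with probability at least $1-2\delta$, $S_T=S^\circ$ and $\operatorname{dist}_t(S_t)\le\nu w$ for all $t$. Moreover, for every $h$ that is holomorphic near $\mathcal T_T$, with $h^*=h(S_T^*)$ real:*

1. $\mathbb E\,h(S^\circ)=h^*$.
2. $\mathbb E\,(\operatorname{Re}h(S^\circ)-h^*)^2=\mathbb E\,(\operatorname{Im}h(S^\circ))^2$.
3. *If $\|Dh\|\le H$ on $\mathcal T_T$, then $\mathbb P\big(|\operatorname{Re}h(S^\circ)-h^*|>H\nu x\big)\le2e^{-x^2/2}$ for all $x>0$.*

One $S^\circ$ serves all statistics. Part 1 compares against the actual non-private trajectory, so it includes all feedback of the noise into later gradients. By Part 2, the squared imaginary part of a prediction is an unbiased estimate of its mean squared error, again up to the coupling. In Part 3, the error has no explicit dependence on the dimension.

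The proof, in Appendix A, switches the noise on as a complex Brownian motion, one step at a time. Every holomorphic function of the run is then a martingale. This includes the monitors, so the cancellation that removes the bias also keeps the run in the region where the cancellation is valid.

**Finite smoothness.** For a function $f$ with only $s$ derivatives, we use the truncated extension
$$f^\sharp(x+iy)=\sum_{j=0}^{s-1}\frac{i^j}{j!}D^jf(x)[y,\dots,y].$$
It needs $s-1$ directional derivatives along a single direction. On the $C^s$ class, DP-IBC uses $(\nabla\ell)^\sharp$ in Step 1 and answers $\operatorname{Re}h^\sharp(\theta_T)$.

## 5 Effect of Correcting the Whole Run

### 5.1 Optimal rates for gradient descent

For GD, it is enough to control stability on the reference run itself. Let
$$\Lambda^*=\max_{0\le k\le t\le T}\big\|(I-\eta D\bar g_t(\theta^*_{t-1}))\cdots(I-\eta D\bar g_{k+1}(\theta^*_{k}))\big\|,\qquad \Gamma=\Lambda^*\tau .$$
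In both classes $1\le\Lambda^*\le e^\tau$, and $\Lambda^*=1$ for convex losses with $\eta\le2$. The algorithm does not need to know $\Lambda^*$.

**Theorem 2 (Upper bounds).** *Run DP-IBC with full-batch GD, $C=2$ and $\Phi=8T\alpha^2$. Let $d'=d+\log(T/\delta)$, and suppose that $\alpha\sqrt{d'}\le1/(1200\,\Gamma^2)$. For each statistic, with probability at least $1-3\delta$, the error is at most*
$$26\,\Gamma\alpha\sqrt{\log(2/\delta)}\qquad\text{on the analytic class,}$$
$$26\,\Gamma\alpha\sqrt{\log(2/\delta)}+7\,\Gamma\big(24\,\Gamma\alpha\sqrt{d'}\big)^s\qquad\text{on the }C^s\text{ class.}$$

The next result allows any kind of private release and any rule for answering statistics.

**Theorem 3 (Lower bounds).** *Let $\rho\le1$ and $\alpha\le1$. Fix a $\rho$-zCDP mechanism with output $Y$, and a measurable rule $\hat h(Y,h)$. For each bound below, there are a dataset for the linear instance and a statistic for which the error is at least that bound, with probability at least $1/8$:*

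1. *$\alpha/4$, in both classes.*
2. *$c_s\min\{1,\alpha\sqrt d\}^s$ in the $C^s$ class, where $c_s>0$ depends only on $s$.*
3. *$2^{-24}\alpha^{8/\log_2\kappa}$ in the analytic class, if $\kappa=\alpha\sqrt d/8\ge8$.*

**Discussion.** Take $\tau$ constant, $\rho\le1$, $\log T\lesssim d$ and confidence $9/10$. When $\alpha\sqrt d$ is below a small constant, the worst-case errors are as follows.

| Release | Class | Error | Error is $O(\alpha)$ when |
|---|---|---|---|
| Any real model | analytic | $\Omega(\alpha+\alpha^2d)$ | only if $n\sqrt\rho\gtrsim d$ |
| DP-IBC (optimal) | $C^s$ | $\Theta_s(\alpha+(\alpha\sqrt d)^s)$ | $n\sqrt\rho\gtrsim d^{\,s/(2s-2)}$ |
| DP-IBC (optimal) | analytic | $\Theta(\alpha)$ | $n\sqrt\rho\gtrsim\sqrt d$ |

The last row ends in a phase transition. Once $\alpha\sqrt d$ exceeds a large constant, Part 3 of Theorem 3 forces error $\Omega(\sqrt\alpha)$ on every mechanism. If $\alpha\sqrt d$ is at least a fixed power of $1/\alpha$, it forces constant error.

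### 5.2 Adam and deep networks

Both applications use the following condition on the model.

**Assumption 2 (Analytic model).** The reference parameters $\theta_t^*$ have tubes in $\mathbb C^d$ that satisfy Assumption 1(a), with $M$ monitors and width $w_0$. The per-example gradients are holomorphic on each $\Omega_t$. On the tubes, $\|\nabla\ell\|\le C$ and $\|\nabla^2\ell\|\le L$, where $L\ge1$.

**Adam.** We put the stability constant $\gamma$ under the root and omit the initialization factors. Starting from $m_0=v_0=0$,
$$m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2,\quad \theta_t=\theta_{t-1}-\frac{\eta_t\,m_t}{\sqrt{1+v_t/\gamma^2}} .$$
The usual learning rate is $\eta_t\gamma$, and we take the principal square root. Let $\eta$ be an upper bound on all $\eta_t$ and on $1-\beta_1$ and $1-\beta_2$. Set $\tau=\eta T$ and $\chi=\log(2dMT/\delta)$.

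**Corollary 1.** *Suppose that Assumption 2 holds around the reference Adam run, and that $\|\bar g_t(\theta_{t-1}^*)\|_\infty\le G\gamma$ for all $t$, where $G\ge1$. There are absolute constants $K,c>0$ with the following property. If*
$$\nu=Ke^{12GL\tau}\,\tau\Big(G+\frac{\sqrt{\Phi\chi}}{\gamma}\Big)\sqrt{\frac\Phi T}\qquad\text{satisfies}\qquad\nu\max\Big\{w_0,\frac{L\sqrt\chi}\gamma\Big\}\le c,$$
*then the coupling and Parts 1–3 of Theorem 1 hold for statistics of $\theta_T$, with this $\nu$.*

For constant $G,L,\tau$ and $w_0\le\sqrt\chi/\gamma$, the condition holds when $\Phi\le c'\gamma^2\sqrt T/\chi$. So $\Phi$ may exceed every squared gradient coordinate by a factor of nearly $\sqrt T$. In that regime the second moment of ordinary DP-Adam is dominated by noise, while DP-IBC follows the non-private Adam run.

**Deep networks.** Consider $k$ hidden layers of width $m$, in the feature-learning scaling (cf. Yang and Hu 2021). With $\varphi(y)=\tanh(\sqrt m\,y)/\sqrt m$ applied coordinatewise, let
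$$x^0=x,\qquad y^l=W^lx^{l-1},\qquad x^l=\varphi(y^l),\qquad f(\theta;x)=W^{k+1}x^k .$$
Inputs have norm at most $1$, labels lie in $[-1,1]$, and the loss is half the squared error. All layers are trained. The backpropagated signals are $\pi^k=(W^{k+1})^\top$ and $\pi^{l-1}=(W^l)^\top(\varphi'(y^l)\odot\pi^l)$.

**Corollary 2.** *Suppose that along the reference full-batch GD run, $\|W^l\|\le A$ for $l\ge2$, and $\sqrt m\|\pi^l\|_\infty\le A$ for all $l$ and all training inputs. There are $C,c,K>0$, depending only on $A,k,\tau$, with the following property. Run DP-IBC with clipping norm $C$ and $\Phi=2TC^2\alpha^2$. If $m\log(mnT/\delta)\le c\,n^2\rho$, then for each test input $x$, with probability at least $1-3\delta$,*
$$|\operatorname{Re}f(\theta_T;x)-f(\theta_T^*;x)|\le K\alpha\sqrt{\log(2/\delta)} .$$

The input dimension is unrestricted, so the number of parameters can be far above $n^2\rho$. With one hidden layer, the hypothesis holds automatically if the output weights start at $O(1/\sqrt m)$. Ordinary DP-GD can have bias of order $m\alpha^2$ on such a network. Appendix D proves both remarks.

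### 5.3 Comparisons to previous work

*Corrections within one step.* After DP-AdamBC, Kalinin, Upadhyay, and Lampert (2025) privatized both moments jointly. Ganesh, McMahan, and Thakurta (2025) argued that an unbiased second moment is the wrong goal on its own. The closest work is that of Kim and Fan (2026), who reduce the bias of one Muon update to arbitrary order, conditionally on the noisy history. They note that this leaves accumulated trajectory effects in place. Theorem 1 removes those effects under its assumptions.

*Corrections of one observation.* Imaginary noise is a classical device for estimating an analytic function of a Gaussian mean (Stefanski 1989; Novick and Stefanski 2002). In DP, Calmon et al. (2025) debias functions of released statistics, and Dufraiche et al. (2026) debias gradients computed on locally privatized examples. We put the complex noise inside an adaptive loop, where it also changes the future queries to the data.

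*Smooth functionals.* Koltchinskii and Zhilova (2021), building on work of Nemirovski (see Nemirovski 2000), proved the rate $\sigma+(\sigma\sqrt d)^s$ for one Gaussian observation with noise level $\sigma$. Given a worst-case sensitivity bound for training, output perturbation followed by their estimator would give a $C^s$ rate of the same form. DP-IBC is private without such a bound, and Theorem 2 depends on stability on the given dataset only. Our lower bounds cover all zCDP mechanisms and include the analytic class.

*Dimension-free private learning.* Such guarantees are known for generalized linear models (Song et al. 2021) and random features (Bombari and Mondelli 2025), whose predictions are linear in the parameters. Asi, Duchi, and Talwar (2025) treat a single parameter chosen in advance. We handle nonlinear predictions chosen after the release.

*Tools.* We use conformal martingales (Getoor and Sharpe 1972), convex comparison in the style of Hajek (1985), and the stepwise decomposition of weak error analysis (Talay and Tubaro 1990). The map $f^\sharp$ is the standard almost-analytic extension. The analytic lower bound adapts the second moment method for spiked tensors (Montanari, Reichman, and Zeitouni 2015).

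## Appendix A. Proof of Theorem 1

Let $\mathbf B$ be a Brownian motion in $\mathbb C^d$ with $\mathbf B_1\sim\mathcal{CN}(\Phi)$. We first record a comparison lemma.

**Lemma 1.** *Let $X=\int_0^TJ_u\,d\mathbf B_u$, where $J_u$ is a complex matrix, predictable with respect to $\mathbf B$, with $\|J_u\|\le c$. Put $\nu_0=c\sqrt{T\Phi}$. For every nonnegative convex $\psi$, $\mathbb E\psi(X)\le\mathbb E\psi(\nu_0Z)$. Consequently, for a seminorm $|\cdot|$ with $\iota=\sup_{\|y\|\le1}|y|>0$,*
$$\mathbb P\big(|X|\ge\nu_0(\mathbb E|Z|+\iota x)\big)\le e^{-x^2/2}\qquad(x>0).$$

*Proof.* Take an independent complex Brownian motion $\mathbf B'$ with the same variance per coordinate, and let $X'=\int_0^T(c^2I-J_uJ_u^*)^{1/2}d\mathbf B'_u$. In real coordinates, the sum of the two integrals has quadratic covariation $c^2\Phi I$ per unit time. By Lévy's characterization, $X+X'$ has the law of $\nu_0Z$. Since $\mathbb E[X'\mid\mathbf B]=0$, Jensen's inequality gives the first claim.

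Gaussian concentration then gives $\mathbb Ee^{\lambda|X|}\le\exp(\lambda\nu_0\mathbb E|Z|+\lambda^2\nu_0^2\iota^2/2)$ for $\lambda>0$. A Chernoff bound gives the second claim. ∎

**Step 1: the domain.** For $z=(z_1,\dots,z_T)$, define $S_t(z)=F_t(S_{t-1}(z),z_t)$ recursively. Let $\mathcal U$ be the set of $z$ for which $S_t(z)\in\Omega_t$ for all $t$. This set is open, and each $S_t$ is holomorphic on it. Let
$$\mathcal K=\{z\in\mathcal U:\ \|z\|_\infty\le R,\ \ \operatorname{dist}_t(S_t(z))\le\nu w\ \text{ for all }t\}.$$
Let $\mathcal O$ be the same set with strict inequalities. It is open and contains $0$.

The set $\mathcal K$ is compact. It is bounded, so suppose that $z^{(j)}\to z$ with $z^{(j)}\in\mathcal K$. If $S_{t-1}(z^{(j)})\to S_{t-1}(z)\in\mathcal T_{t-1}$, then continuity of $F_t$ gives $S_t(z^{(j)})\to S_t(z)$. This limit lies in $\mathcal T_t$, which is closed. Induction on $t$ and continuity of $\operatorname{dist}_t$ give $z\in\mathcal K$.

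**Step 2: switching on the noise.** For $u\in[0,T]$, put $z_t(u)=\mathbf B_{u\wedge t}-\mathbf B_{u\wedge(t-1)}$. Then $z(T)$ has the law of the algorithm's noise, and we use it to drive the algorithm. Let $u_0$ be the minimum of $T$ and the first exit time of $z(u)$ from $\mathcal O$. Then $z(u)\in\mathcal K$ for $u\le u_0$. Define $S^\circ=S_T(z(u_0))$.

Let $\Psi$ be holomorphic near $\mathcal K$. By the Cauchy–Riemann equations, $\Psi$ is harmonic in each complex coordinate. The second-order term of Itô's formula therefore vanishes, and
$$\Psi(z(u_0))-\Psi(0)=\int_0^{u_0}D_{z_{\lceil u\rceil}}\Psi(z(u))\,d\mathbf B_u.\tag{1}$$
The integrand is bounded because $\mathcal K$ is compact, so the integral has mean zero.

Now take $u\le u_0$ and $k=\lceil u\rceil$. The noise vectors $z_{k+1}(u),\dots,z_T(u)$ are still zero. For $t\ge k$, the chain rule gives
$$D_{z_k}S_t=D_SF_t(S_{t-1},0)\cdots D_SF_{k+1}(S_k,0)\,D_zF_k(S_{k-1},z_k).$$
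All of these states lie in their tubes. For $t<k$ the derivative is zero. Assumptions 1(c) and 1(d) thus give
$$\|D_{z_k}S_t(z(u))\|\le\Lambda b.\tag{2}$$

**Step 3: exit is unlikely.** Apply (1) to $\Psi=N_{t,a}\circ S_t$. By (2) and Assumption 1(a), the integrand has norm at most $\Lambda b$. Lemma 1 and the definition of $w$ give
$$\mathbb P\big(|N_{t,a}(S_t(z(u_0)))-N_{t,a}(S_t^*)|_{t,a}\ge\nu w\big)\le\frac{\delta}{MT}.$$
Each coordinate of each $z_t(u)$ is a planar Brownian motion run for unit time. By Lévy's maximal inequality, its modulus reaches $R$ with probability at most $2e^{-R^2/(2\Phi)}=\delta/(dT)$.

An exit by time $T$ puts $z(u_0)$ in $\mathcal K\setminus\mathcal O$, so one of these events occurs. A union bound shows that this has probability at most $2\delta$. If there is no exit, all states $S_t(z(T))$ lie in their tubes. By induction and Assumption 1(b), the algorithm then never clips and computes exactly these states. In particular, $S_T=S^\circ$.

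**Step 4: conclusions.** Applying (1) to $\Psi=h\circ S_T$ proves Part 1. Applying Part 1 to $(h-h^*)^2$ and taking real parts proves Part 2.

For Part 3, the integrand in (1) has norm at most $H\Lambda b$. Lemma 1 with $\psi(y)=e^{\lambda\operatorname{Re}y}$ gives
$$\mathbb E\,e^{\lambda(\operatorname{Re}h(S^\circ)-h^*)}\le e^{\lambda^2H^2\nu^2/2}\qquad\text{for all real }\lambda .$$
A Chernoff bound on each tail finishes the proof. ∎

## Appendix B. Proof of Theorem 2

Set $r=1/(48\Gamma)$ and $\Delta=12\Gamma\alpha\sqrt{d'}$. The hypothesis gives $2\Delta\le r$.

**Analytic class.** We use only that the gradients are holomorphic near the closed balls of radius $1/4$ around the reference iterates, with norm at most $2$ and Jacobian norm at most $3$ there.

The Schwarz lemma, applied along complex lines, gives
$$\|D\bar g_t(\theta)-D\bar g_t(\theta_{t-1}^*)\|\le24\|\theta-\theta^*_{t-1}\|.$$
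On the ball of radius $r$, the step Jacobian is therefore $A_t+E_t$, where $A_t$ is the reference Jacobian and $\|E_t\|\le24\eta r=1/(2\Lambda^*T)$. Expand a product of such matrices, and bound each consecutive block of $A_j$'s by $\Lambda^*$. This gives
$$\Big\|\prod_j(A_j+E_j)\Big\|\le\Lambda^*\prod_j(1+\Lambda^*\|E_j\|)\le\Lambda^*e^{1/2}\le2\Lambda^*.\tag{3}$$

Take the balls of radius $r$ as tubes. Assumption 1 holds with $M=1$, $b=\eta$ and $\Lambda=2\Lambda^*$. Then
$$\nu=4\sqrt2\,\Gamma\alpha\le6\Gamma\alpha,\qquad rw\le\sqrt{2d}+\sqrt{2\log(T/\delta)}\le2\sqrt{d'} .$$
Hence $\nu w\le\Delta/r\le1$. Apply Theorem 1 with $x=\sqrt{2\log(2/\delta)}$. With probability at least $1-3\delta$, all iterates are within $\Delta$ of the reference, and any holomorphic statistic with $H\le3$ has error at most
$$18\Gamma\alpha\sqrt{2\log(2/\delta)}\le26\Gamma\alpha\sqrt{\log(2/\delta)}.\tag{4}$$

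**$C^s$ class.** We compare the algorithm with a polynomial run that is used only in the analysis.

Let $f$ be a per-example gradient or the statistic, and let $P$ be its Taylor polynomial of degree $s-1$ at a real point $\theta^*$. Splitting each argument into real and imaginary parts shows that a real multilinear map $V$ satisfies
$$\|V[\zeta_1,\dots,\zeta_j]\|\le\|V\|\prod_l\sqrt2\,\|\zeta_l\|\qquad\text{for complex }\zeta_l.\tag{5}$$
So on the complex ball of radius $1/4$ around $\theta^*$, we have $\|DP\|\le\sqrt2e^{\sqrt2/4}<3$. For a gradient, also $\|P\|\le e^{\sqrt2/4}<2$ and $\|f^\sharp\|\le e^{1/4}<2$ there. Clipping is thus inactive on this ball.

Since $P$ has degree below $s$, we have $P^\sharp=P$. Taylor's theorem gives $\|D^jf(x)-D^jP(x)\|\le\|x-\theta^*\|^{s-j}/(s-j)!$. For $\theta=x+iy$, summing over $j$ gives
$$\|f^\sharp(\theta)-P(\theta)\|\le\frac{(\|x-\theta^*\|+\|y\|)^s}{s!}\le\|\theta-\theta^*\|^s,\tag{6}$$
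because $2^{s/2}\le s!$ for $s\ge2$.

Let $P_t$ be the average of the gradients' Taylor polynomials at $\theta_{t-1}^*$, and let $Q$ be the Taylor polynomial of $h$ at $\theta_T^*$. Using the algorithm's noise, define
$$\hat\theta_t=\hat\theta_{t-1}-\eta\big(P_t(\hat\theta_{t-1})+z_t\big),\qquad\hat\theta_0=\theta_0 .$$
This run has the same reference iterates and reference Jacobians as the original. By the first part of the proof, with probability at least $1-3\delta$, all $\|\hat\theta_t-\theta_t^*\|\le\Delta$, and $|\operatorname{Re}Q(\hat\theta_T)-h(\theta_T^*)|$ is at most (4). We work on this event.

Let $e_t=\theta_t-\hat\theta_t$, and suppose that $\|e_j\|\le\Delta$ for all $j<t$. Both runs are then within $2\Delta\le r$ of the reference before step $t$. For $j\le t$,
$$e_j=(I-\eta\bar H_j)e_{j-1}-\eta q_j .$$
Here $\bar H_j$ is the average of $DP_j$ over the segment between the two runs, and $\|q_j\|\le(2\Delta)^s$ by (6). The bound (3) applies to these averaged Jacobians, so
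$$\|e_t\|\le2\Gamma(2\Delta)^s\le4\Gamma r\Delta\le\Delta .$$
This closes the induction. Finally, (6) and $\|DQ\|\le3$ give
$$|h^\sharp(\theta_T)-Q(\hat\theta_T)|\le(2\Delta)^s+3\|e_T\|\le7\Gamma(2\Delta)^s .$$
Adding (4) proves the theorem. ∎

## Appendix C. Proofs of the Lower Bounds

Let $Q_0$ be the law of $Y$ on the all-zero dataset.

**Theorem 3, Part 1.** Take $h(\theta)=\theta_1$ and $j=\lfloor\rho^{-1/2}\rfloor\le n$. Replacing $j$ zeros by the first basis vector changes $h(\theta_T^*)$ by $j/n\ge\alpha/2$. The two output laws have KL divergence at most $1$, so their total variation distance is at most $1/\sqrt2$. On one of the two datasets, the error is at least $\alpha/4$ with probability at least $(1-1/\sqrt2)/2>1/8$. ∎

For $d<400$, Part 1 implies Part 2 and Proposition 1 after adjusting constants. For those two statements we therefore assume $d\ge400$.

**A packing.** By the Varshamov–Gilbert bound, there is a set $\mathcal A\subset\{\pm d^{-1/2}\}^d$ of size at least $e^{d/8}$, with pairwise Euclidean distances at least $1$. Let
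$$j=\min\{n,\lfloor\sqrt{d/\rho}/20\rfloor\},\qquad r=j/n\ge\min\{1,\alpha\sqrt d/40\}.$$
Draw $u$ uniformly from $\mathcal A$. Use the dataset with $j$ copies of $u$ and $n-j$ zeros, so that $\theta_T^*=ru$.

Comparing with $Q_0$ bounds the mutual information by $I(u;Y)\le\rho j^2\le d/400$. By Fano's inequality, any guess of $u$ from $Y$ is correct with probability at most
$$\frac{d/400+\log2}{d/8}\le\frac1{25}.\tag{7}$$

**Proposition 1.** If $\|\tilde\theta-ru\|<r/2$, then the nearest point of $r\mathcal A$ identifies $u$. By (7), some fixed $u$ has $\|\tilde\theta-ru\|\ge r/2$ with probability at least $24/25$.

Take $h(\theta)=\frac12\sum_l(\theta_l-ru_l)^2$, which is in the analytic class. Its reference value is $0$, and on that event $h(\tilde\theta)\ge r^2/8$. For an ensemble, apply this argument to its mean and use the convexity of $h$. ∎

**Theorem 3, Part 2.** Let $\psi(x)=\phi(\|x\|^2)$, where $\phi$ is smooth, $\phi(0)=1$, and $\phi=0$ on $[1/4,\infty)$. The first $s$ derivatives of $\psi$ are bounded by a constant $A_s$ that does not depend on $d$. For independent uniform signs $\omega_a$, set
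$$h_\omega(\theta)=\frac{r^s}{A_s}\sum_{a\in\mathcal A}\omega_a\,\psi(\theta/r-a).$$
The supports have disjoint interiors and $r\le1$, so $h_\omega$ is in the $C^s$ class. Also $h_\omega(ru)=\omega_ur^s/A_s$. An error below $r^s/A_s$ therefore reveals $\omega_u$.

Let $p_a=\mathbb P(u=a\mid Y)$. By (7), $\mathbb E\max_ap_a\le1/25$. The signs are independent of $(u,Y)$, so the best guess of $\omega_u$ from $(Y,\omega)$ is correct with probability
$$\tfrac12+\tfrac12\,\mathbb E\Big|\sum_ap_a\omega_a\Big|\le\tfrac12+\tfrac12\Big(\mathbb E\sum_ap_a^2\Big)^{1/2}\le\tfrac35 .$$
Some fixed pair $(u,\omega)$ thus gives error at least $r^s/A_s$ with probability at least $2/5$. ∎

**Theorem 3, Part 3.** Let $J=\rho n^2=\alpha^{-2}\ge1$, so that $d=64\kappa^2J\ge4096$. Set
$$k=\lceil\log d/\log\kappa\rceil\ge3,\qquad\lambda=\sqrt{d/8}.$$
Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$, and use the dataset of $n$ copies of $u$. Independently, draw an order-$k$ tensor $W$ with i.i.d. standard normal entries. The statistic is
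$$h(\theta)=\frac{\langle V,\theta^{\otimes k}\rangle}{16^k\sqrt d},$$
where $V=W$ under the null hypothesis and $V=W+\lambda u^{\otimes k}$ under the alternative.

*The statistic is admissible.* Take a $1/2$-net of the unit sphere with at most $5^d$ points. The multilinear norm of $W$ is at most $2^k$ times its largest absolute value on $k$-tuples from the net. By a union bound, that value is at most $2\sqrt{kd}$ with probability at least $0.99$.

On this event, $\|V\|\le2^{k+2}\sqrt{kd}$ under either hypothesis. By (5), on the complex ball of radius $2$,
$$16^k\sqrt d\,\|Dh\|\le k\sqrt2\,(2\sqrt2)^{k-1}\|V\|\le2k^{3/2}(4\sqrt2)^k\sqrt d\le16^k\sqrt d .$$
This ball contains the unit ball around $\theta_T^*=u$, so $h$ is in the analytic class.

*The hypotheses are hard to distinguish.* Let $L_u$ be the density of $Y$ given $u$, relative to $Q_0$. Group privacy at order two gives $\mathbb E_{Q_0}L_u^2\le e^{2J}$. By Cauchy–Schwarz, $\mathbb E_{Q_0}L_uL_{u'}\le e^{2J}$.

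Let $G_u=\exp(\lambda\langle W,u^{\otimes k}\rangle-\lambda^2/2)$. Let $u'$ be an independent copy of $u$, and put $\varrho=\langle u,u'\rangle$. Then $\mathbb E_WG_uG_{u'}=e^{\lambda^2\varrho^k}$. The total variation distance between the two laws of $(Y,V)$ satisfies
$$2\,\mathrm{TV}=\mathbb E_{Q_0}\mathbb E_W\big|\mathbb E_uL_u(G_u-1)\big|\le\mathbb E_{Q_0}\Big(\mathbb E_{u,u'}L_uL_{u'}\big(e^{\lambda^2\varrho^k}-1\big)\Big)^{1/2}.$$
We split the inner expectation into two ranges.

- If $|\varrho|\le1/\kappa$, then $\lambda^2\varrho^k\le1/8$ by the choice of $k$.
- If $|\varrho|>1/\kappa$, then $e^{\lambda^2\varrho^k}\le e^{d\varrho^2/8}\le e^{-8J}e^{d\varrho^2/4}$.

Since $\sqrt d\,\varrho$ is a normalized sum of independent signs, $\mathbb Ee^{d\varrho^2/4}\le\sqrt2$. We use $\sqrt{a+b}\le\sqrt a+\sqrt b$, the identity $\mathbb E_{Q_0}L_u=1$ on the first range, and Jensen's inequality on the second. This gives
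$$2\,\mathrm{TV}\le(e^{1/8}-1)^{1/2}+(\sqrt2\,e^{-6J})^{1/2}<0.44 .$$
Every test therefore errs with probability at least $0.39$ under one of the two hypotheses.

*An accurate answer would distinguish them.* We have $16^k\sqrt d\,h(u)=\xi$ under the null and $\xi+\lambda$ under the alternative, where $\xi=\langle W,u^{\otimes k}\rangle$ is standard normal. Also $\mathbb P(|\xi|\ge\lambda/4)\le2e^{-d/256}<0.01$.

Consider the test that compares $16^k\sqrt d\,\hat h$ with $\lambda/2$. Under one hypothesis, with probability at least $0.37$, the test errs, $h$ is admissible, and $|\xi|<\lambda/4$. On this event the error is at least
$$\frac{\lambda}{4\cdot16^k\sqrt d}\ge16^{-k-1}\ge2^{-8}d^{-4/\log_2\kappa}\ge2^{-24}\alpha^{8/\log_2\kappa}.$$
The last step uses $d=64\kappa^2/\alpha^2$ and $\log_2\kappa\ge3$. Averaging yields a fixed $u$ and a fixed admissible $h$ for which this error has probability at least $0.37$. ∎

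## Appendix D. Proofs for Adam and Deep Networks

**Proof of Corollary 1.** Use the state $(\theta,m,\bar v)$, where $\bar v=v/\gamma$. Split each step into a moment update, which receives the noise, and a parameter update, which ignores it. This gives $2T$ stages.

Keep the monitors of Assumption 2 for the current $\theta$, and add three more:

- $m$, with seminorm $\|\cdot\|_\infty/\gamma$.
- $\bar v$, with seminorm $2\|\cdot\|_\infty/\gamma$.
- Before each moment update, the next gradient $\bar g(\theta)/L$, with seminorm $L\|\cdot\|_\infty/\gamma$.

If sampling produces a batch with more than $B$ examples, take $L$ large enough that also $\|D\bar g\|\le L$.

Restrict $\Omega_t$ to states with $\operatorname{Re}(1+\bar v_j/\gamma)>0$ for all $j$. Since $\bar v^*\ge0$, this real part is at least $1/2$ on the tube. So the tube is closed, the square root is holomorphic, and Assumptions 1(a) and 1(b) hold. The width is $O(\max\{w_0,L\sqrt\chi/\gamma\})$.

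The reference momentum satisfies $\|m^*\|_\infty\le G\gamma$. On the tube, $\|m\|_\infty$ and $\|\bar g\|_\infty$ are therefore at most $2G\gamma$. At $z=0$, the Jacobian of the moment update, minus the identity, maps $(\dot\theta,\dot m,\dot{\bar v})$ to
$$\Big(0,\ \ (1-\beta_1)(D\bar g\,\dot\theta-\dot m),\ \ (1-\beta_2)\big(2\bar g\odot D\bar g\,\dot\theta/\gamma-\dot{\bar v}\big)\Big).$$
Its norm is at most $\eta(L+2+4GL)\le7\eta GL$. For the parameter update, the only nonzero component is
$$-\eta_t\Big(\frac{\dot m}{(1+\bar v/\gamma)^{1/2}}-\frac{m\odot\dot{\bar v}}{2\gamma(1+\bar v/\gamma)^{3/2}}\Big),$$
and the norm is at most $\eta(\sqrt2+2\sqrt2\,G)\le5\eta G$. Hence we may take $\Lambda=e^{12GL\tau}$.

The derivative of the moment update in $z$ is $\big(0,\ (1-\beta_1)I,\ 2(1-\beta_2)\operatorname{diag}(\bar g+z)/\gamma\big)$. So we may take $b=\eta(5G+2R/\gamma)$, where $R=O(\sqrt{\Phi\chi})$. Theorem 1 with $2T$ stages gives the claim. ∎

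**Proof of Corollary 2.** Let $\Omega_t$ be the open set of parameters on which $|\operatorname{Im}\sqrt m\,y_j^l|<\pi/4$ throughout the forward pass, for all training inputs and the test input. On this strip $|\tanh|\le1$, so
$$|\varphi|\le1/\sqrt m,\qquad|\varphi'|\le2,\qquad|\varphi''|\le4\sqrt m .$$
We use at most $3k(n+1)$ monitors:

- $W^l$ for $l\ge2$, with the operator norm.
- $y^l$ for the training inputs and the test input, with $2\sqrt m\|\cdot\|_\infty$.
- $\pi^l$ for the training inputs, with $\sqrt m\|\cdot\|_\infty$.

On the tube, $|\operatorname{Im}\sqrt m\,y_j^l|\le1/2<\pi/4$. Induction over the layers then shows that the tube is closed. On it, $\|x^l\|\le1$ for all $l$, and $\|W^l\|\le A+1$ for $l\ge2$. On training inputs, also $\sqrt m\|\pi^l\|_\infty\le A+1$.

Differentiate along a parameter direction of unit Frobenius norm. We have $\dot x^0=0$ and $\|\dot\pi^k\|\le1$, and
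$$\|\dot y^l\|\le1+(A+1)\|\dot x^{l-1}\|,\qquad\|\dot x^l\|\le2\|\dot y^l\|.$$
On training inputs,
$$\|\dot\pi^{l-1}\|\le2(A+1)+(A+1)\big(4(A+1)\|\dot y^l\|+2\|\dot\pi^l\|\big).$$
All of these derivatives are thus bounded by a constant $K_0=K_0(A,k)\ge1$. Dividing each monitor by $K_0$, and multiplying its seminorm by $K_0$, gives Assumption 1(a) without changing the tube.

The gradient of $f$ has blocks $(\varphi'(y^l)\odot\pi^l)(x^{l-1})^\top$ and $(x^k)^\top$, and $|f|\le A+1$. The same bounds therefore give constants $C$ and $L$ for Assumption 2, depending only on $A$ and $k$. For the test input, $\|Df\|\le1+(A+1)\|\dot x^k\|$ is also bounded by such a constant.

An $m\times m$ standard complex Gaussian matrix has expected operator norm $O(\sqrt m)$. A standard complex Gaussian vector in $\mathbb C^m$ has expected sup norm $O(\sqrt{\log2m})$. Hence $w=O_{A,k}\big(\sqrt{m\log(mnT/\delta)}\big)$.

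For GD, $b=\eta$ and $\Lambda\le e^{L\tau}$, so $\nu\le\sqrt2\,e^{L\tau}\tau C\alpha$. The hypothesis on $m$ gives $\nu w\le1$, and Theorem 1 applies. ∎

**One hidden layer.** For $k=1$, let $a_t=\sqrt m\|W_t^2\|_\infty$ along the reference run, where the norm is entrywise. Then $|f|\le a_t$ and $\|x^1\|_\infty\le1/\sqrt m$, so $a_{t+1}\le a_t+\eta(a_t+1)$. The hypothesis of Corollary 2 thus holds with $A=(a_0+1)e^\tau$.

For the bias of ordinary DP-GD, let all training inputs and labels be zero, so that every gradient vanishes. DP-GD then outputs its initialization plus $\mathcal N(0,\nu_0^2I)$, with $\nu_0=\sqrt2\,\tau C\alpha$. Take a unit test input $x$, and an initialization for which all entries of $W^1x$ and $W^2$ equal $1/\sqrt m$. With $\xi$ standard normal, the expected prediction is
$$\mathbb E\tanh(1+\sqrt m\,\nu_0\xi)=\tanh1+\tfrac12\tanh''(1)\,m\nu_0^2+O(m^2\nu_0^4).$$
Since $\tanh''(1)\ne0$, the bias has order $m\alpha^2$ when this quantity is small.

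## Appendix E. Limitations

DP-IBC releases a complex model, which must also be evaluated in complex arithmetic. By Proposition 1, it cannot in general be converted into an equally accurate real model. Our accuracy results need smoothness, and need clipping to be inactive near the reference run. They do not cover ReLU activations or the bias caused by clipping. The identities in Theorem 1 are exact for $S^\circ$, which agrees with the output except with probability $2\delta$.

Theorem 2 is polynomial in the stability of the reference run, but that stability can be exponential in the horizon for nonconvex losses. The constants in Corollaries 1 and 2 are worst-case bounds that are exponential in the horizon. For Adam, a constant horizon means averaging windows proportional to $T$. For deep networks with random initialization, $A$ may grow with the width, and the constants grow with it.

The lower bounds are for zCDP with $\rho\le1$ and for a GD reference run. They do not show that the dependence on $\Gamma$ is optimal. We have not evaluated DP-IBC experimentally.
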